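# A SHORT PROOF OF THE CONVERGENCE RATE OF NEWTON'S METHOD FOR A MATRIX POLYNOMIAL EQUATION WITH A NON-SIMPLE MINIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method, started at zero, is studied for a matrix polynomial equation under the sign, $M$-matrix and irreducibility conditions of Seo, Seo, and Kim. Their main theorem concerns a singular derivative at the minimal nonnegative solution. It gives the convergence ratio $1/2$, a bound for the inverse derivatives, and the asymptotic direction of the error, provided that the convergence is not quadratic. A short proof is given which needs only Taylor's formula and textbook facts on nonnegative matrices, and no local theory of Newton's method at singular roots. The proof shows that the proviso can be dropped and that the doubled Newton step has an error of second order. Their comparison of the doubled and pure steps is also recovered, with a larger tolerance.

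**Key words.** Matrix polynomial equation, Minimal nonnegative solution, $M$-matrix, Newton's method, Singular root, Convergence rate.

**AMS subject classifications.** 65H10, 15A24.

## 1. Introduction.

Let $A_0,\dots,A_n$ be real $m\times m$ matrices, where $n\ge2$. This paper concerns the matrix polynomial equation (MPE)

$$P(X)=\sum_{k=0}^nA_kX^k=0 \tag{1.1}$$

and its Newton sequence

$$X_0=0,\qquad X_{i+1}=X_i-(P'_{X_i})^{-1}P(X_i), \tag{1.2}$$

where $P'_X$ is the Fréchet derivative at $X$. In the theory of structured Markov chains, the solution of interest is the elementwise minimal nonnegative solution $S$. It is called *non-simple* if $P'_S$ is singular.

Latouche [9] studied Newton's method for such Markov chain equations, and Poloni [12] treated monotone convergence for quadratic vector equations. Reddien [13], Decker and Kelley [2], and Kelley [8] developed the local theory at singular roots. That theory expands the inverse derivative in a cone around the null space and shows that the iterates stay in the cone; see [1, 10] for recent uses. Guo and Lancaster [5] and Guo and Laub [6] applied it to algebraic Riccati equations, and [5] proposed a doubled Newton step for these equations. Esparza, Kiefer, and Luttenberger [3] used positivity instead. They proved that, for strongly connected positive polynomial systems, Newton's method eventually gains at least one bit per step. This is an upper bound for the error, and it does not give the limiting ratio or direction.

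Seo, Seo, and Kim [14] worked in the following setting, which we assume throughout.

**Assumption 1.1.** The coefficients of (1.1) satisfy:

1) $A_k\ge0$ for $k\ne1$.
2) $-A_1$ is a nonsingular $M$-matrix.
3) Each of $A_0$, $A_1$, $\sum_{k=2}^nA_k$ is irreducible (nonzero, if $m=1$).
4) $-\sum_{k=0}^nA_k$ is an $M$-matrix, singular or not.

Items 1)–3) are [14, Assumption 1.1]. They make the matrix in 4) irreducible when $m\ge2$, so 4) is the existence condition [14, (2.6)].

Suppose that $S$ is non-simple. Let $\mathbf P_{\mathcal N}$ and $\mathbf P_{\mathcal M}$ be the complementary projections onto $\mathcal N=\operatorname{Ker}P'_S$ and $\mathcal M=\operatorname{Im}P'_S$, which exist by Lemma 3.1 below. The main theorem of [14], Theorem 3.6 there, says that if the convergence is not quadratic, then

$$\|(P'_{X_i})^{-1}\|\le\frac{c}{\|X_i-S\|},\qquad
\frac{\|X_{i+1}-S\|}{\|X_i-S\|}\to\frac12,\qquad
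\frac{\|\mathbf P_{\mathcal M}(X_i-S)\|}{\|\mathbf P_{\mathcal N}(X_i-S)\|^2}\to0. \tag{1.3}$$

The only earlier proof known to us is the original one, which follows [5]. It checks that a projected second derivative is invertible, estimates the residuals, and shows that the iterates either converge quadratically or enter a narrow cone around $\mathcal N$. All three conclusions are then taken from Kelley's theorem [8, Theorem 1.1].

Our purpose is to prove (1.3) without any of these steps. The key is that the Taylor remainder is bounded *below*, in every entry, by a positive multiple of the squared error. Since the inverse derivative has entries of one sign, this gives

$$\|X_{i+1}-S\|\ \ge\ c'\,\|(P'_{X_i})^{-1}\|\,\|X_i-S\|^2,\qquad c'>0,$$

which is the usual Newton estimate reversed. This one inequality both bounds the inverse and excludes quadratic convergence. The two limits then follow from a single Taylor expansion.

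Matrix inequalities are entrywise, and $\rho$ denotes the spectral radius. An $M$-matrix is a matrix $rI-B$ with $B\ge0$ and $r\ge\rho(B)$. We use the following standard facts.

**Theorem 1.2.** (See [7, Chapter 8].) *Let $B\ge0$ be a square matrix.*

(a) *If $Bv<v$ for some vector $v>0$, then $\rho(B)<1$.*

(b) *If $\rho(B)<1$, then $(I-B)^{-1}=\sum_{j\ge0}B^j\ge I$. This inverse is positive if $B$ is irreducible.*

(c) (Perron–Frobenius) *If $B$ is irreducible, then $\rho(B)$ is a simple eigenvalue with positive left and right eigenvectors.*

Section 2 proves the known monotone convergence, so that the paper is self-contained. Section 3 proves the main theorem. Section 4 recovers the other principal result of [14], its Theorem 4.2 on the modified Newton step, and Section 5 gives an example.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\mathbf 1$ for the $m\times m$ matrix of ones. Linear maps on $\mathbb R^{m\times m}$ are identified with $m^2\times m^2$ matrices and carry the operator norm. The notation $a_i\lesssim b_i$, or $a_i=O(b_i)$, means a bound for all $i\ge0$ with a constant independent of $i$.

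## 2. Monotone convergence of the Newton sequence.

The results and arguments of this section are standard; compare [11, Theorem 2.1], [3, Theorem 4.1], and [12].

By Theorem 1.2(b), $-A_1^{-1}>0$. Put

$$B_k=-A_1^{-1}A_k\ge0\quad(k\ne1),\qquad G(X)=B_0+\sum_{k=2}^nB_kX^k.$$

An irreducible matrix has no zero column, so $B_0>0$ and $\sum_{k=2}^nB_k>0$. Since $P(X)=A_1(X-G(X))$, the solutions of (1.1) are the fixed points of $G$, and (1.2) becomes

$$J_i(X_{i+1}-X_i)=G(X_i)-X_i,\qquad J_i=I-G'_{X_i}. \tag{2.4}$$

By 4) and Theorem 1.2(c), there is a vector $w>0$ with $\sum_kA_kw\le0$, and hence $\sum_{k\ne1}B_kw\le w$. Thus $G$ maps the compact set $\{X\ge0:Xw\le w\}$ into itself. As $G$ preserves the order of nonnegative matrices, the iterates $G^i(0)$ increase to a fixed point $S\ge B_0>0$, and they lie below every nonnegative fixed point. So $S$ is the minimal nonnegative solution. We write

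$$E_i=S-X_i,\qquad e_i=\|E_i\|.$$

Let $X,H\ge0$, and expand each $(X+H)^k$ into words in $X$ and $H$. The Taylor remainder of $G$ comes from the words containing $H$ at least twice. Keeping only those that begin with $HH$, we get

$$R(X,H):=G(X+H)-G(X)-G'_X(H)\ \ge\ \sum_{k=2}^nB_kH^2(X+H)^{k-2}\ \ge\ 0. \tag{2.5}$$

In particular, $R(X,H)>0$ if $H>0$.

**Theorem 2.1.** *Under Assumption 1.1, the sequence (1.2) is well defined and converges to $S$. For all $i\ge0$,*

$$0\le X_i\le G(X_i)\le X_{i+1}<S,\qquad \rho(G'_{X_i})<1,\qquad J_i^{-1}\ge I,$$

*and*

$$J_iE_{i+1}=R(X_i,E_i). \tag{2.6}$$

*Proof.* Suppose that $0\le X_i\le G(X_i)$ and $E_i>0$, as is true for $i=0$. Since $G(S)=S$,

$$J_iE_i=G(X_i)-X_i+R(X_i,E_i)>0.$$

Theorem 1.2 gives $\rho(G'_{X_i})<1$ and $J_i^{-1}\ge I$. Hence (2.4) defines $X_{i+1}$, and $X_{i+1}\ge G(X_i)$. Subtracting (2.4) from the last display gives (2.6), so $E_{i+1}>0$. Also, by (2.4),

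$$G(X_{i+1})-X_{i+1}=R(X_i,X_{i+1}-X_i)\ge0,$$

which completes the induction. Finally, $G^i(0)\le X_i\le S$ shows that $X_i\to S$. $\square$

## 3. Analysis for a non-simple solution.

From now on, $P'_S$ is singular. Put $J=I-G'_S$, so that $P'_S(H)=A_1J(H)$ and $\operatorname{Ker}J=\mathcal N$. Since $G$ is a polynomial and the iterates are bounded,

$$\Delta_i:=J_i-J=G'_S-G'_{X_i}\quad\text{satisfies}\quad\|\Delta_i\|\lesssim e_i. \tag{3.7}$$

We use one elementary inequality three times. Let $\mu(K)$ be the smallest entry of a matrix $K$. There is $\gamma>0$ such that

$$T(H,K):=\sum_{k=2}^nB_kHKS^{k-2}\ \ge\ \gamma\,\|H\|\,\mu(K)\,\mathbf 1\qquad\text{for all }H,K\ge0. \tag{3.8}$$

Indeed, choose $\alpha,\beta>0$ with $\mathbf 1S^{k-2}\ge\alpha\mathbf 1$ for $2\le k\le n$ and $\sum_{k=2}^nB_k\ge\beta\mathbf 1$. Then $T(H,K)\ge\alpha\beta\mu(K)\,\mathbf 1H\mathbf 1$. Each entry of $\mathbf 1H\mathbf 1$ is the sum of the entries of $H$, which is at least $\|H\|$.

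The first lemma shows that the projections in (1.3) exist. As in [6, 14], this comes from the Perron–Frobenius theorem.

**Lemma 3.1.** *The space $\mathcal N$ is spanned by a matrix $V>0$, and $\mathbb R^{m\times m}=\mathcal N\oplus\mathcal M$. If $H>0$, then $\mathbf P_{\mathcal N}H$ is a positive multiple of $V$.*

*Proof.* For nonzero $H\ge0$, we have $G'_S(H)\ge T(H,S)>0$, so the matrix of $G'_S$ is positive. It has the eigenvalue $1$, and $\rho(G'_S)=\lim\rho(G'_{X_i})\le1$. By Theorem 1.2(c), the eigenvalue $1$ is simple, with a right eigenvector $V>0$ and a left eigenvector $U>0$.

The functional $\varphi(H)=\langle U,-A_1^{-1}H\rangle$ vanishes on the hyperplane $\mathcal M$ and is positive on positive matrices. Hence $V\notin\mathcal M$, and $\mathbf P_{\mathcal N}H=\varphi(H)V/\varphi(V)$. $\square$

The second lemma replaces the local theory of singular roots.

**Lemma 3.2.** *We have $\|J_i^{-1}\|\lesssim1/e_i$ and $e_i\lesssim e_{i+1}$.*

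*Proof.* From $X_i\le G(X_i)$ and $X_i^k\le X_iS^{k-1}$, we obtain

$$E_i\ \ge\ G(S)-G(X_i)\ \ge\ \sum_{k=2}^nB_kE_iS^{k-1}=T(E_i,S).$$

Thus $\mu(E_i)\ge\gamma\mu(S)e_i$ by (3.8). Now (2.5) and (3.8) give

$$R(X_i,E_i)\ \ge\ T(E_i,E_i)\ \ge\ \gamma^2\mu(S)\,e_i^2\,\mathbf 1.$$

Apply the nonnegative map $J_i^{-1}$ and use (2.6) to get $E_{i+1}\ge\gamma^2\mu(S)\,e_i^2\,J_i^{-1}\mathbf 1$. Every matrix of norm one lies between $-\mathbf 1$ and $\mathbf 1$, so $\|J_i^{-1}\|\le\|J_i^{-1}\mathbf 1\|$. Therefore $e_i^2\|J_i^{-1}\|\lesssim e_{i+1}$.

On the other hand, $JV=0$ gives $V=J_i^{-1}\Delta_iV$, so $1\le\|J_i^{-1}\|\|\Delta_i\|$. With (3.7), we conclude that

$$1\ \lesssim\ e_i\|J_i^{-1}\|\ \lesssim\ \frac{e_{i+1}}{e_i}\ \le\ 1.$$

This chain contains both assertions. $\square$

We can now prove the main theorem, with no hypothesis on the speed of convergence.

**Theorem 3.3.** *Let Assumption 1.1 hold, let $P'_S$ be singular, and let $\{X_i\}$ be the sequence (1.2). There is $c>0$ such that, for all $i\ge0$,*

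$$\|(P'_{X_i})^{-1}\|\le\frac c{e_i},\qquad\|E_i-2E_{i+1}\|\le c\,e_i^2,\qquad\|\mathbf P_{\mathcal M}E_i\|\le c\,e_i^3. \tag{3.9}$$

*In particular, all three statements in (1.3) hold.*

*Proof.* The first bound follows from Lemma 3.2, since $(P'_{X_i})^{-1}(H)=J_i^{-1}(A_1^{-1}H)$.

By Taylor's formula, both $2R(X_i,E_i)$ and $\Delta_iE_i$ equal $G''_{X_i}(E_i,E_i)+O(e_i^3)$. So (2.6) gives

$$2J_iE_{i+1}=\Delta_iE_i+O(e_i^3). \tag{3.10}$$

Put $D_i=E_i-2E_{i+1}$ and $M_i=\mathbf P_{\mathcal M}E_i$. Using $J_i=J+\Delta_i$ and $JE_j=JM_j$, we can write (3.10) in either of the forms

$$2JM_{i+1}=\Delta_iD_i+O(e_i^3),\qquad J_i(D_i-M_i)=-\Delta_iM_i+O(e_i^3).$$

The map $J$ is injective on $\mathcal M$ by Lemma 3.1, while $\|\Delta_i\|\lesssim e_i$ and $\|J_i^{-1}\|\lesssim1/e_i$. Hence

$$\|M_{i+1}\|\lesssim e_i\|D_i\|+e_i^3,\qquad\|D_i\|\lesssim\|M_i\|+e_i^2. \tag{3.11}$$

Start from $\|D_i\|\le3e_i$ and apply the first, the second, and again the first of these estimates. Since $e_i\lesssim e_{i+1}$, we obtain in turn

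$$\|M_i\|\lesssim e_i^2,\qquad\|D_i\|\lesssim e_i^2,\qquad\|M_i\|\lesssim e_i^3,$$

where the single term $M_0$ is covered by enlarging the constants. This proves (3.9).

Finally, $|e_i-2e_{i+1}|\le\|D_i\|\lesssim e_i^2$ gives $e_{i+1}/e_i\to1/2$. Also $\|\mathbf P_{\mathcal N}E_i\|=e_i+O(e_i^3)$, so $\|M_i\|/\|\mathbf P_{\mathcal N}E_i\|^2\to0$. $\square$

**Remark 3.4.** Several ingredients have precedents. The bound $\mu(E_i)\gtrsim e_i$ is an instance of the principle that irreducibility makes the entries of a subinvariant vector comparable, which is used for the cone vectors of [3]. For quadratic systems, (3.10) is an exact identity, used by Etessami, Stewart, and Yannakakis [4]. Estimates of the type (3.11) occur in the local theory, where they come from an expansion of the inverse derivative; compare [1, Theorem 3.1]. The simplification here is Lemma 3.2. It holds from $i=0$ on, so that neither this expansion nor an invariant cone is needed.

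## 4. The modified Newton step.

The modified method of [5, 14] tests the doubled step

$$Y_{i+1}=X_i-2(P'_{X_i})^{-1}P(X_i)=2X_{i+1}-X_i.$$

Its error is $Y_{i+1}-S=E_i-2E_{i+1}$. So Theorem 3.3 and Lemma 3.2 give the following at once.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.3, $\|Y_{i+1}-S\|\lesssim\|X_{i+1}-S\|^2$. In particular, $Y_{i+1}$ is closer to $S$ than $X_{i+1}$ for all large $i$.*

Theorem 4.2 of [14] also gives an explicit test for the index from which $Y_{i+1}$ is closer. We recover it by comparing directions.

**Theorem 4.2.** *Under the hypotheses of Theorem 3.3, let $0<\varepsilon<1$, and let $i$ be an index such that*

$$\left|\frac{e_i}{e_{i+1}}-2\right|<\varepsilon,\qquad\|\mathbf P_{\mathcal M}E_j\|<\varepsilon\|\mathbf P_{\mathcal N}E_j\|\quad(j=i,\,i+1). \tag{4.12}$$

*Then $\|Y_{i+1}-S\|<5\varepsilon\|X_{i+1}-S\|$. Thus $Y_{i+1}$ is closer to $S$ than $X_{i+1}$ if $\varepsilon\le1/5$.*

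*Proof.* For $j=i,i+1$, the matrix $E_j$ lies in the open ball with center $\mathbf P_{\mathcal N}E_j$ and radius $\varepsilon\|\mathbf P_{\mathcal N}E_j\|$. By Lemma 3.1, the center is a positive multiple of $V$. Hence the unit vector $Z_j=E_j/e_j$ makes an angle less than $\arcsin\varepsilon$ with $V$. The angle $\theta$ between $Z_i$ and $Z_{i+1}$ is then less than $2\arcsin\varepsilon$, so $\|Z_i-Z_{i+1}\|=2\sin(\theta/2)<2\varepsilon$. Therefore

$$\frac{\|Y_{i+1}-S\|}{e_{i+1}}=\left\|\left(\frac{e_i}{e_{i+1}}-2\right)Z_i+2(Z_i-Z_{i+1})\right\|<5\varepsilon.\qquad\square$$

In [14, Theorem 4.2], condition (4.12) is assumed for all $i\ge i_0$, with $0<\varepsilon<t$. There $t$ is the root in $(0,1)$ of $px^3+2px^2+(9p+1)x-1$, and $p=\|\mathbf P_{\mathcal N}\|\ge1$. Since $(9p+1)t<1$, we have $t<1/10$. So Theorem 4.2 contains that result, with the same $i_0$.

## 5. An example.

The exponent $2$ in Corollary 4.1 cannot be increased in general.

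**Example 5.1.** Let $m=1$ and $P(x)=x^3-3x+2=(x-1)^2(x+2)$. Assumption 1.1 holds, and $S=1$ is non-simple. From $P(1-e)=e^2(3-e)$ and $P'(1-e)=-3e(2-e)$, we get

$$e_0=1,\qquad e_{i+1}=\frac{3-2e_i}{6-3e_i}\,e_i,\qquad Y_{i+1}-S=\frac{e_i^2}{6-3e_i}.$$

Hence $e_{i+1}/e_i\to1/2$ and $(Y_{i+1}-S)/e_{i+1}^2\to2/3$.
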